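# Constant-rate Online Tiering as a Sampling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the online solver for web page tiering converges to if its learning rate is never lowered. For independent queries we answer this exactly, after making the step lengths exponentially distributed and the gradient step implicit. The stationary scores, less independent exponential noise, follow the Gibbs distribution of a rescaled tiering objective whose temperature is the mean learning rate. On every query graph the chain mixes within $H^2$ queries up to logarithmic factors, where $H$ is the time an unrequested page takes to sink to the last tier. This order is attained in the worst case. With different prices, the same solver draws an exactly uniform linear extension of any height-two poset with $n$ elements and $m$ comparable pairs in $O((n+m)\log n)$ expected real-arithmetic operations.

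## 1 Introduction

A search engine keeps its pages in storage tiers of decreasing speed, and a query waits for its slowest result. Leung, Quadrianto, Smola and Tsioutsiouliklis [16] relaxed the assignment of pages to a parametric flow problem and solved it by stochastic gradient descent. Every page has a score. A query promotes its worst placed result, and all pages sink at a speed set by the price of storage. With a decaying learning rate the scores approach an optimum.

A solver attached to live traffic cannot let its rate decay, or it would stop adapting. At a constant rate the scores form a Markov chain with one coordinate per page, coupled through overlapping result lists. We ask which distribution this chain settles into, and how many queries that takes.

Both questions have clean answers once the step lengths are exponential. We give the stationary law in closed form, for the update of [16] and for its implicit version. The implicit version also preserves order and never expands $\ell_1$ distances between ordered states, which lets us find its worst-case mixing time up to logarithmic factors.

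These facts make the solver a sampling algorithm. A query–document graph is the same object as a poset of height two, and for one choice of prices the steady state encodes a uniform linear extension. We obtain an exact sampler whose expected cost, in real arithmetic, is within one logarithm of the input size. To our knowledge this was previously possible only under a bound on the degrees [13].

## 2 The Tiering Problem

Let $D$ be a finite set of pages and $Q$ a finite set of queries. Query $q$ has probability $v_q>0$ and retrieves a nonempty set $D_q\subseteq D$. Write $Q_d=\{q: d\in D_q\}$. A cache $S\subseteq D$ has miss rate $M(S)=\sum_{q:D_q\not\subseteq S}v_q$.

### 2.1 Background

Constant-rate stochastic gradient descent has been studied as a Markov chain mainly for smooth, strongly convex losses [7, 18]. For smooth nonconvex losses its long-run law resembles a Gibbs distribution as the rate vanishes, with an energy that generally differs from the objective [3]. Our loss is nonsmooth, and our formulas hold at every rate.

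The closest precedent is in queueing theory. Take a constant price and drop the projection at the best tier. Pages then act as servers and queries as jobs. The implicit update becomes a redundancy system with cancellation on completion [11], which is an order independent queue [4]. The explicit update becomes the system of Adan and Weiss [1]. Both have product-form steady states, surveyed in [10]. Theorem 1 and Lemma 2 are counterparts of those formulas that allow projections and score-dependent prices. The freedom to vary the price drives our mixing and sampling results.

Counting linear extensions is #P-complete even at height two [8]. Huber samples them exactly in expected time $O(n^3\log n)$ for general posets [12, 14], and in $O(n\Delta^2\log n)$ for height two and maximum degree $\Delta$ [13]. Given an order oracle and one extension, Wang samples within total variation $\varepsilon$ in $O(n^2\log(n/\varepsilon))$ operations on any poset [21].

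### 2.2 Optimization Problem

Scores lie in $[a,b]$, where $-\infty\le a<b<\infty$, and low scores mean fast tiers. A *price* is a nonincreasing function $\lambda:(a,b)\to(0,\infty)$ such that

$$\phi(s):=\int_a^{\max(s,a)}\frac{dt}{\lambda(t)}$$

is finite for $s<b$. The function $\phi$ is convex on $(-\infty,b]$. Let $\psi:[0,\infty]\to[a,b]$ be the inverse of its restriction to $[a,b]$, extended by $\psi(E)=b$ for $E\ge\phi(b)$. The $k$-tier problem of [16] has $[a,b]=[1,k]$, with $\lambda$ equal to the Lagrange multiplier $\lambda_j>0$ on $(j,j+1)$.

We use the convex objective

$$L(x)=\sum_q v_q\,\phi\Big(\max_{d\in D_q}x_d\Big)+\sum_d(b-x_d),\qquad x\in(-\infty,b]^D. \tag{1}$$

For $x\in[a,b]^D$ and $S_t=\{d:x_d\le t\}$ it equals

$$\int_a^b\frac{M(S_t)+\lambda(t)|S_t|}{\lambda(t)}\,dt .$$

Up to a constant, the objective of [16] is this integral without the denominator. Minimizers of $M(S)+\lambda|S|$ can be chosen nested in $\lambda$ [9], so in the $k$-tier problem both objectives are minimized layer by layer and have the same solutions. This is the rescaling of [16, Lemma 5].

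### 2.3 Online Algorithm

Fix a mean learning rate $\eta>0$. In time $t$ an unrequested page sinks from $s$ to

$$\Phi_t(s):=\psi(\phi(s)+\eta t).$$

That is, it moves at speed $\eta\lambda(s)$ and stops at $b$.

---
**Algorithm 1** One round at a constant rate

1. Draw $q\sim v$ and $\xi,\tau\sim\mathrm{Exp}(1)$, all independent.
2. Find the level $\ell$ with $\sum_{d\in D_q}(z_d-\ell)_+=\eta\xi$.
3. For $d\in D_q$ set $z_d\leftarrow\min(z_d,\max(\ell,a))$.
4. For all $d$ set $z_d\leftarrow\Phi_\tau(z_d)$.

---

Steps 2 and 3 are the implicit (proximal) gradient step of length $\eta\xi$ on $\max_{d\in D_q}z_d$. If the worst page trails the others by more than $\eta\xi$, it moves alone, as in [16]. Otherwise the worst pages share the step. If all scores in $D_q$ are $-\infty$, these two steps do nothing.

The level can be found in linear time [5], and step 4 can be deferred with timestamps as in [16]. A round therefore costs $O(|D_q|)$ operations and evaluations of $\Phi$.

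The *read-out* of a state $z$ is the random vector $x_d=z_d-\eta\xi_d$, where the $\xi_d\sim\mathrm{Exp}(1)$ are independent. Given $z$ and $q$,

$$\Pr(\ell\le s)=\exp\Big(-\frac1\eta\sum_{d\in D_q}(z_d-s)_+\Big)=\Pr\Big(\max_{d\in D_q}x_d\le s\Big). \tag{2}$$

So the level is distributed as the largest read-out in the query.

## 3 Steady State

All proofs are in the Appendix.

### 3.1 Gibbs Equivalence

Let $\pi$ be the probability measure on $(-\infty,b]^D$ with density proportional to $e^{-L(x)/\eta}$.

**Theorem 1** *Draw $x\sim\pi$ and independent exponential variables $g_q$ of rates $v_q$. Let $\mu$ be the law of*

$$z_d=\min_{q\in Q_d}\Phi_{g_q}\Big(\max_{d'\in D_q}x_{d'}\Big), \tag{3}$$

*with $z_d=b$ if $Q_d$ is empty. Then $\mu$ is invariant for Algorithm 1, and the read-out of $z\sim\mu$ has law exactly $\pi$. Moreover $\mathbf E_\pi L-\min L\le\eta|D|$.*

The stationary scores can have ties, because pages that share a step end at the same level. The read-out removes the ties and leaves a log-concave law with no discretization error.

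### 3.2 Explicit Updates

The update of [16], which moves a single page, is also exactly solvable. It needs a rule for ties at $b$, and we choose the page that arrived there first.

To encode this rule, store $y_d\ge0$ and let $z_d=\psi(\eta y_d)$. A round draws $q,\xi,\tau$ as before and picks the page $d\in D_q$ with the largest $y_d$. It sets $y_d\leftarrow\phi(z_d-\eta\xi)/\eta$, which changes that page's score to $\max(a,z_d-\eta\xi)$. It then adds $\tau$ to all coordinates of $y$.

**Lemma 2** *If every page belongs to some query, this chain has an invariant density on $[0,\infty)^D$ proportional to*

$$\exp\Big(-\sum_qv_q\max_{d\in D_q}y_d+\frac1\eta\sum_d\psi(\eta y_d)\Big).$$

*Where all scores are below $b$, this is a constant multiple of $e^{-L(z)/\eta}$.*

We prove only invariance for explicit updates. The remaining results concern Algorithm 1.

### 3.3 Contraction

Say that the price has *slope* $\kappa\ge0$ if $\lambda(s)-\lambda(s')\ge\kappa(s'-s)$ whenever $a<s<s'<b$. Every price has slope $0$.

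**Lemma 3** *Let the price have slope $\kappa$. Apply one round with the same $(q,\xi,\tau)$ to states $z\le z'$ with finite entries. Their order is preserved, and $\|z'-z\|_1$ is multiplied by at most $e^{-\eta\kappa\tau}$.*

The mean of this factor is $1/(1+\eta\kappa)$. It does not depend on the lengths of the result lists or on how they overlap.

### 3.4 Mixing Time

For the rest of Section 3 assume that $a$ and $\phi(b)$ are finite, as in the $k$-tier problem. Put

$$H=\max\big(1,\phi(b)/\eta\big),\qquad \Lambda=\log\big(3+112\,H|D|(b-a)/\eta\big).$$

For $k$ tiers, $\phi(b)/\eta=\sum_j1/(\eta\lambda_j)$ is the time needed to sink from the first tier to the last.

Let $P$ be the transition kernel of Algorithm 1. Let $t_{\rm mix}$ be the least $T$ such that $\|P^T(z,\cdot)-P^T(z',\cdot)\|_{\rm TV}\le\frac12$ for all $z,z'$. By submultiplicativity, after $j\,t_{\rm mix}$ rounds the chain is within $2^{-j}$ of $\mu$ from every start.

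**Lemma 4** *For $W=\lceil6H\rceil$ and all $z,z'$,*

$$\|P^W(z,\cdot)-P^W(z',\cdot)\|_{\rm TV}\le \frac{7H}{\eta}\|z-z'\|_1+\frac1{16}.$$

**Theorem 5** *Let $a$ and $\phi(b)$ be finite. For every query graph and query distribution:*

*(a) if the price has slope $\kappa>0$, then $t_{\rm mix}\le7H+1+\Lambda/\log(1+\eta\kappa)$;*

*(b) for every price, $t_{\rm mix}\le300\,H^2\Lambda^2$.*

*In particular $\mu$ is the only invariant law.*

The prices of [16] are piecewise constant, so Lemma 3 gives no strict contraction for them. To prove (b) we distort the step law by a relative amount $\epsilon$. In suitable coordinates the distorted chain is again Algorithm 1, and it contracts in about $H\Lambda/\epsilon$ rounds. Distinguishing it from the true chain takes about $1/\epsilon^2$ rounds. For small $\epsilon$ it therefore mixes before the distortion can be detected.

The exponent of $H$ cannot be improved. The obstruction is a version of the ambiguous instance in [16, Example 1].

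**Example 1** *Take two tiers, one query retrieving all $r$ pages, the critical price $\lambda=1/r$, and $\eta\le1$. Then $H=r/\eta$ and $t_{\rm mix}\ge H^2/64$.*

A small change of prices removes the quadratic delay. For $0<\gamma\le\frac12$, the price $\lambda(s)(1-\gamma\phi(s)/\phi(b))$ has slope $\gamma/\phi(b)$ by (7) below, and it at most doubles $H$. By part (a) the resulting chain mixes in $O(H\Lambda/\gamma)$ rounds.

### 3.5 Privacy

The law $\pi$ is an instance of the exponential mechanism [17]. This limits what a tier assignment reveals about the log it was trained on.

**Corollary 6** *Let $v$ be the empirical distribution of a log with $N$ entries. Fix $D$, $\eta$ and the price independently of the log, with $a$ and $\phi(b)$ finite. For an integer $j\ge1$, run Algorithm 1 for any fixed number of rounds that is at least $300jH^2\Lambda^2$, and release one read-out. The release is $\big(2H/N,\ (1+e^{2H/N})2^{-j}\big)$-differentially private with respect to replacing one entry.*

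As for noisy gradient descent on smooth convex losses [2], further passes over the log cost no further privacy.

## 4 Linear Extensions

Consider a poset of height at most two, that is, with no chain of three elements. Let $D$ be its minimal elements, $Q$ the others, and $D_q$ the set of elements below $q$. Put $n=|D|+|Q|$ and $m=\sum_q|D_q|$. If $Q$ is empty we only need a random permutation, so assume it is not. Choose

$$\eta=1,\qquad[a,b]=[-\infty,0],\qquad v_q=\frac1{|Q|},\qquad\lambda(s)=\frac{e^{-s}-1}{|Q|}. \tag{4}$$

This price has slope $1/|Q|$, and $\phi(s)=-|Q|\log(1-e^s)$. Under $\pi$ the variables $u_d=e^{x_d}\in[0,1]$ therefore have density proportional to

$$\prod_q\Big(1-\max_{d\in D_q}u_d\Big).$$

Draw each $w_q$ independently and uniformly from $[\max_{d\in D_q}u_d,\,1]$. Then $(u,w)$ is uniform on the order polytope. That polytope is a union of simplices of equal volume, one for each linear extension [20], so sorting the coordinates gives a uniform linear extension.

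To sample $\pi$ exactly we use monotone coupling from the past [19]. Give each $d$ an independent unit-rate Poisson process on $(-\infty,0]$, and let $R(z)_d$ be its largest point not exceeding $z_d$. The map $R$ is monotone, and for fixed finite $z$ the vector $R(z)$ is distributed as a read-out.

---
**Algorithm 2** Exact linear extension

1. Set $T=1+\lceil6|Q|\log_2n\rceil$.
2. With the parameters (4), run rounds $-T,\dots,-1$ of Algorithm 1 from the constant states $-\infty$ and $0$, using the same random numbers for both. Call the results $\underline z$ and $\overline z$.
3. If $R(\underline z)\ne R(\overline z)$, double $T$ and return to step 2. Keep $R$ and the random numbers of all rounds already drawn.
4. Set $u_d=\exp R(\overline z)_d$, draw $w$, and sort $(u,w)$.

---

**Theorem 7** *Let a poset of height at most two, with $n\ge2$ elements and $m$ comparable pairs, be given by the lists $D_q$. Algorithm 2 returns an exactly uniform linear extension in $O((n+m)\log n)$ expected operations. Real arithmetic, comparisons, $\exp$, $\log$ and uniform random draws are counted at unit cost.*

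Since $m\le n\Delta$ and $m\le n^2/4$, this improves the $n\Delta^2\log n$ of [13] for unbounded degrees. At height two it also improves the $n^2\log n$ of [21] whenever $m=o(n^2)$, and it makes no sampling error. Apart from the logarithm, it is the cost of reading the input.

## 5 Discussion

With independent queries and exponential steps, constant-rate tiering has an explicit steady state. For implicit updates we also know its worst-case mixing time up to logarithmic factors, and a suitable price turns it into a near-linear exact sampler for height-two posets.

Our formulas rely on the lack of memory of the exponential law and do not cover deterministic step lengths. The mixing time of explicit updates remains open. Example 1 places the price at a breakpoint of the parametric flow problem, and we do not know how far Theorem 5(b) improves away from breakpoints. The results are theoretical, and we report no experiments.

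## Appendix: Proofs

The definitions give, for $s\le b$, $E\in[0,\infty]$ and $t\ge0$,

$$\phi(s)\le E\iff s\le\psi(E),\qquad\psi(\phi(s))=\max(s,a),\qquad\psi(E+\eta t)=\Phi_t(\psi(E)). \tag{5}$$

### A.1 Proof of Theorem 1

The measure $\pi$ is well defined because $L(x)\ge\sum_d(b-x_d)$, and $L$ is finite when all $x_d<b$.

**Read-out.** Put $E_q=\phi(\max_{d\in D_q}x_d)+\eta g_q$, so that (3) reads $z_d=\psi(\min_{q\in Q_d}E_q)$. In the joint density of $(x,E)$ the terms involving $\phi$ cancel. On $x\le b$, $E\ge0$ the density is proportional to

$$\exp\Big(\frac1\eta\sum_dx_d-\frac1\eta\sum_qv_qE_q\Big)\,\mathbf 1\{\phi(x_d)\le E_q\text{ for all }q\text{ and }d\in D_q\}.$$

By (5), the constraints on $x$ say exactly that $x_d\le z_d$ for all $d$. Given $E$, the variables $(z_d-x_d)/\eta$ are therefore independent and $\mathrm{Exp}(1)$. So $x$ is a read-out of $z$, and it has law $\pi$.

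**Invariance.** Draw $q\sim v$ and $\tau\sim\mathrm{Exp}(1)$ independently of each other and of $(x,g)$. Set $g'_q=\tau$, and $g'_p=g_p+\tau$ for $p\ne q$.

Then $g'$ has the same law as $g$. Indeed, the minimum of independent exponentials of rates $v_p$ is $\mathrm{Exp}(1)$, its index is independent of it with law $v$, and the excesses of the other variables are again independent exponentials of rates $v_p$. Also $g'$ is independent of $x$. Hence the state $z'$ that (3) builds from $(x,g')$ has law $\mu$.

Let $\ell=\max_{d\in D_q}x_d$. The new variables are $E'_q=\phi(\ell)+\eta\tau$ and $E'_p=E_p+\eta\tau$ for $p\ne q$. Since $\phi(\ell)\le E_q$, (5) gives

$$z'_d=\Phi_\tau\big(\min(z_d,\max(\ell,a))\big)\ \text{ for }d\in D_q,\qquad z'_d=\Phi_\tau(z_d)\ \text{ otherwise.}$$

By (2), the conditional law of $\ell$ given $(z,q,\tau)$ is that of step 2. Thus $z'$ is distributed as the result of one round from $z$, and $\mu$ is invariant.

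**Accuracy.** The bound is a standard consequence of convexity; compare [15]. Let $x^*$ minimize $L$ and put $X=(L-L(x^*))/\eta$. For $0<c<1$ we have $X(x^*+c(x-x^*))\le cX(x)$. This contraction towards $x^*$ maps the domain into itself, so $\int e^{-cX}\le c^{-|D|}\int e^{-X}$. Equivalently, $\mathbf E_\pi e^{(1-c)X}\le c^{-|D|}$. Jensen's inequality and $c\to1$ give $\mathbf E_\pi X\le|D|$. ∎

### A.2 Proof of Lemma 2

Let $G(y)=\sum_qv_q\max_{d\in D_q}y_d$. Give $(x,y)$, with $y\ge0$, the density proportional to

$$e^{-G(y)+\sum_dx_d/\eta}\,\mathbf 1\{x_d\le\psi(\eta y_d)\text{ for all }d\}.$$

It is integrable because $\psi\le b$ and $G(y)\ge(\min_qv_q)\max_dy_d$. Its $y$-marginal is the claimed law, and given $y$ the vector $x$ is a read-out of $z$. We may therefore carry out a round by setting $y_d$ to $u_d:=\phi(x_d)/\eta$ for the selected page $d$, and then adding $\tau\mathbf 1$.

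Given $x$, the density of $y$ is proportional to $e^{-G}$ on the orthant $\{y\ge u\}$. It suffices to show that this density is preserved. For almost every $y$, page $d$ is selected with probability $\partial_dG(y)$, and

$$\int_{u_d}^\infty\partial_dG\;e^{-G}\,dy_d=e^{-G}\big|_{y_d=u_d}.$$

After the reset, the mass thus has density $e^{-G}$ on each facet of the orthant. The map $(y,\tau)\mapsto y+\tau\mathbf 1$ from facet points and times to the orthant is almost everywhere a bijection, with Jacobian one. Since $e^{-G(y)}e^{-\tau}=e^{-G(y+\tau\mathbf 1)}$, the final density is again $e^{-G}$. ∎

### A.3 Proof of Lemma 3

The first part follows the principle of Crandall and Tartar [6]. From $z\le z'$ we get $\ell\le\ell'$, so step 3 preserves the order. It lowers $\sum_dz_d$ by

$$\min\Big(\eta\xi,\ \sum_{d\in D_q}(z_d-a)\Big),$$

and this amount is at least as large for $z'$. Hence $\|z'-z\|_1=\sum_d(z'_d-z_d)$ does not increase.

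Step 4 preserves the order because $\Phi_t$ is nondecreasing. Set $\lambda(b)=0$. The slope inequality remains true for $s'=b$, by letting $s'\uparrow b$. For $s\le s'$, the gap $\delta(t)=\Phi_t(s')-\Phi_t(s)$ is absolutely continuous, and for almost every $t$

$$\dot\delta=\eta\big(\lambda(\Phi_t(s'))-\lambda(\Phi_t(s))\big)\le-\eta\kappa\,\delta .$$

So each coordinate gap is multiplied by at most $e^{-\eta\kappa\tau}$. ∎

When $a$ is finite, every trajectory lies between those started at $a\mathbf 1$ and $b\mathbf 1$. Any two trajectories driven by the same random numbers therefore satisfy

$$\mathbf E\|z^{(T)}-z'^{(T)}\|_1\le|D|(b-a)(1+\eta\kappa)^{-T}. \tag{6}$$

### A.4 Proof of Lemma 4

Use the same $q$ and $\tau$ in both chains, and generate the levels from read-outs as in (2). The $d$-th read-outs can be coupled to differ with probability $1-e^{-|z_d-z'_d|/\eta}$. The levels then differ with probability at most $\|z-z'\|_1/\eta$.

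If the levels agree, coordinate $d$ undergoes the same map $s\mapsto\Phi_\tau(\min(s,c))$ in both chains, with $c=b$ when $d\notin D_q$. This map is 1-Lipschitz by A.3, so the distance does not grow. As $W\le7H$, all $W$ levels agree except with probability at most $7H\|z-z'\|_1/\eta$.

On that event the composite map in coordinate $d$ is $s\mapsto\min(\Phi_t(s),c_d)$, where $t=\tau_1+\dots+\tau_W$ and $c_d$ is common to both chains. If $t\ge H$, then $\Phi_t\equiv b$ and the chains have met. Finally,

$$\Pr(t<H)\le e^H\,\mathbf Ee^{-t}=e^H2^{-W}\le(e/64)^H<1/16.\qquad∎$$

### A.5 Proof of Theorem 5

The choice of $\Lambda$ ensures $\frac{7H}{\eta}|D|(b-a)e^{-\Lambda}\le\frac1{16}$.

**(a)** Run $\lceil\Lambda/\log(1+\eta\kappa)\rceil$ rounds and apply (6). Then run $W$ more and apply Lemma 4. The total variation distance is at most $1/8$.

**(b)** We first record an inequality. If $c\ge0$, $c\,\phi(b)\le\frac12$ and $a<s<s'<b$, then

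$$\lambda(s)(1-c\phi(s))-\lambda(s')(1-c\phi(s'))\ \ge\ c\,\lambda(s)\big(\phi(s')-\phi(s)\big)\ \ge\ c\,(s'-s). \tag{7}$$

The first step uses $\lambda(s')\le\lambda(s)$. The second uses $1/\lambda\ge1/\lambda(s)$ on $[s,s']$.

*The distorted chain.* Put

$$\epsilon=\frac1{96H\Lambda},\qquad c=\frac{\epsilon}{\eta H},\qquad T=\lceil2H\Lambda/\epsilon\rceil\le3H\Lambda/\epsilon .$$

Let $\theta$ be a function on $(-\infty,b]$ with $\theta'=1-c\phi\in[1-\epsilon,1]$. Let $\tilde P$ be the kernel of Algorithm 1 with step 2 replaced by

$$\sum_{d\in D_q}\big(\theta(z_d)-\theta(\ell)\big)_+=\eta\xi .$$

*It contracts.* In the coordinates $\theta(z_d)$, the chain $\tilde P$ is Algorithm 1 on $[\theta(a),\theta(b)]$ with price $\tilde\lambda(\theta(s))=\theta'(s)\lambda(s)$. Indeed, this price gives $\tilde\phi\circ\theta=\phi$, so step 4 transforms correctly. By (7) and $\theta'\le1$, it has slope $c$.

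We have $(1+\eta c)^{-T}\le e^{-T\epsilon/(2H)}\le e^{-\Lambda}$. Apply (6) and return to the original coordinates using $\theta'\ge\frac12$. After $T$ rounds, two coupled copies of $\tilde P$ are at expected $\ell_1$ distance at most $2|D|(b-a)e^{-\Lambda}$. Lemma 4 then gives

$$\|(\tilde P^TP^W)(z,\cdot)-(\tilde P^TP^W)(z',\cdot)\|_{\rm TV}\le\tfrac3{16}. \tag{8}$$

*It is close to the true chain.* Fix $z$ and $q$, and let $h(s)=|\{d\in D_q:z_d>s\}|/\eta$. By (2), the level under $P$ has density $p(s)=h(s)\exp(-\int_s^bh)$. Under $\tilde P$ it has the density $\tilde p$ obtained by replacing $h$ with $h\theta'$. Hence

$$\log\frac{p(\ell)}{\tilde p(\ell)}=-\log\theta'(\ell)-\int_\ell^bh\,(1-\theta').$$

Since $h(s)\Pr(\ell\le s)=p(s)$, Fubini's theorem shows that the integral has mean $\mathbf E[1-\theta'(\ell)]$ under $p$. Therefore

$$\mathrm{KL}(p\,\|\,\tilde p)=\mathbf E\big[-\log\theta'(\ell)-(1-\theta'(\ell))\big]\le\epsilon^2,$$

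because $-\log(1-u)-u\le u^2$ on $[0,\frac12]$.

The variables $q$ and $\tau$ have the same law in both chains. By the chain rule, the divergence over $T$ rounds is at most $T\epsilon^2\le1/32$. Pinsker's inequality gives $\|P^T(z,\cdot)-\tilde P^T(z,\cdot)\|_{\rm TV}\le1/8$ for every $z$, and applying $P^W$ cannot increase this distance.

Together with (8), any two starts are within $\frac18+\frac3{16}+\frac18<\frac12$ after $T+W$ rounds of $P$. Finally $T+W\le288H^2\Lambda^2+7H\le300H^2\Lambda^2$. ∎

### A.6 Proof for Example 1

From a constant state all scores remain equal. Their common value evolves by

$$s\leftarrow\min\big(2,\ \max(1,s-\xi/H)+\tau/H\big).$$

Start at $s=2$ and let $w_t=2-s$ after round $t$. Then $w_{t+1}\le(w_t+\zeta/H)_+$, where $\zeta=\xi_{t+1}-\tau_{t+1}$ is independent of $w_t$ and has mean $0$ and variance $2$. Hence $\mathbf Ew_T^2\le2T/H^2$.

Start instead at $s=1$, and let $w_t=s-1$ just after step 3 of round $t$. Then $w_1=0$, and the same recursion holds with $\zeta=\tau_t-\xi_{t+1}$. The last step 4 adds at most $1/H$ in expectation.

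After $T\ge1$ rounds, the two mean scores thus differ by at least $1-(2\sqrt{2T}+1)/H\ge1-4\sqrt T/H$. Scores lie in an interval of length one, so this is also a lower bound on the total variation distance. It exceeds $\frac12$ when $T<H^2/64$. ∎

### A.7 Proof of Corollary 6

Replacing one entry changes $L(x)/\eta$ by at most $\phi(b)/(\eta N)\le H/N$ at every $x$. The two Gibbs densities are therefore within a factor $e^{2H/N}$ of each other. The bound in Theorem 5(b) does not depend on the log, so for both logs the release is within $2^{-j}$ of its Gibbs law in total variation. For any event $A$, this gives $\Pr(A)\le e^{2H/N}(\Pr'(A)+2^{-j})+2^{-j}$, where $\Pr'$ refers to the other log. ∎

### A.8 Proof of Theorem 7

**Failure probability.** With the parameters (4) we have $\psi(E)=\log(1-e^{-E/|Q|})$. Expanding the logarithm gives

$$\mathbf E|\psi(\tau)|=\sum_{i\ge1}\frac1{i(1+i/|Q|)}=\sum_{i=1}^{|Q|}\frac1i\le1+\log n. \tag{9}$$

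After its first round the lower trajectory equals $\psi(\tau)\mathbf 1$, and every other trajectory lies between it and $0$. Apply Lemma 3 with $\kappa=1/|Q|$ to the remaining $T-1$ rounds.

The test in step 3 fails only if some interval $(\underline z_d,\overline z_d]$ contains a point of the $d$-th Poisson process. Its failure probability at horizon $T$ is therefore

$$p_T\le\mathbf E\|\overline z-\underline z\|_1\le n(1+\log n)\Big(1+\frac1{|Q|}\Big)^{-(T-1)}\le n^2\,2^{-(T-1)/|Q|}.$$

At the horizon $T_j$ reached after $j$ doublings, this is at most $n^{2-6\cdot2^j}$. In particular the algorithm stops almost surely.

**Exactness.** By monotonicity, $\underline z$ increases and $\overline z$ decreases as the horizon grows. Once the test succeeds, it succeeds with the same value of $R(\overline z)$ at all larger horizons.

Start a third trajectory at round $-T_j$ from an independent sample of $\mu$. It ends in a state $z$ with $\underline z\le z\le\overline z$, and $R(z)$ has law $\pi$ by Theorem 1. Unless the test fails at $T_j$, the vector $R(z)$ is the one accepted by the algorithm. The law of the accepted vector is thus within $p_{T_j}$ of $\pi$ for every $j$, so it equals $\pi$. As shown in Section 4, step 4 then returns a uniform linear extension.

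**Cost.** With deferred updates, a round costs $O(|D_q|)$, which is $O(m/|Q|)$ in expectation. The first horizon has $O(|Q|\log n)$ rounds, so it costs $O(n+m\log n)$ in expectation.

Horizon $T_{j+1}$ costs at most $O(nT_{j+1})=O(2^jn^2\log n)$ and is reached with probability at most $n^{2-6\cdot2^j}$. All later horizons together therefore contribute $O(1)$ to the expectation.

The $d$-th Poisson process is needed only from $0$ down to its first point below the initial value of $\underline z_d$. The last round ensures $\underline z_d\ge\psi(\tau)$ for that round's $\tau$. By (9), we generate $O(\log n)$ points per page in expectation. The intervals $[\underline z_d,\overline z_d]$ are nested across horizons, so two pointers per page evaluate $R$ while passing each point at most twice.

Drawing $w$ costs $O(m)$ and sorting costs $O(n\log n)$. The expected total is $O((n+m)\log n)$. ∎
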